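# When Adaptive Backtracking Tunes Nesterov's Method Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive backtracking shrinks a rejected step-size according to how badly the line search criterion failed. Its authors reported two effects of restarting it at every iteration of accelerated gradient descent: the step-sizes appear to converge, and the stable values of the parameter $\rho$ lie above roughly $0.7$. We determine the limit and the threshold on quadratics with known smallest eigenvalue $m$ and unknown largest eigenvalue $L$. For almost every initial pair, the only possible limit is $4/(3L+m)$, the optimal constant step-size of the method. If $\rho\ge 2/3$, this limit attracts an open set, however large $L/m$ is. If $\rho<2/3$ and $L/m$ exceeds an explicit value, the step-sizes almost never converge. For starts at rest on spectra with one outlier, we prove dimension-free convergence bounds. We also show that particular starts diverge, already in the plane.

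## 1 Introduction

Consider minimizing an $m$-strongly convex function $F$ on $\mathbb R^n$ by accelerated gradient descent (AGD):

$$
y_{k+1}=x_k-\alpha_k\nabla F(x_k),\qquad x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k),\qquad \beta_k=\frac{1-s_k}{1+s_k},\quad s_k=\sqrt{m\alpha_k}. \tag{1}
$$

Cavalcanti, Lessard and Wilson (2025) choose $\alpha_k$ by adaptive backtracking. They prove an accelerated rate when each search starts from the previous step-size. Their faster variant is *memoryless*: every search starts from the same trial value. They give no guarantee for this variant, but record two observations. Its step-sizes seem to converge, whereas those of regular backtracking do not always (their Section 3.1). Its stable values of $\rho$ lie in $(0.7,1)$ (their Appendix D).

The second observation is surprising, because lowering $\rho$ shortens the step. We ask:

> *What do the adaptive step-sizes converge to, and why does a more cautious search destabilize them?*

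**Contributions.** Write $Q=L/m$.

- We show that the only generic limit on quadratics is $\alpha^*=4/(3L+m)$, independently of $\rho$. It gives the rate $1-2/\sqrt{3Q+1}$, which improves on the rate $1-1/\sqrt Q$ of the step-size $1/L$ (Theorem 1).
- We find the stability boundary of this limit in closed form. Uniformly in $Q$, it is $\rho=2/3$ (Theorem 1). Regular backtracking generically has no limit (Proposition 2).
- For $x_0=y_0$, we prove convergence bounds whose constants depend on neither $n$ nor $Q$ (Theorem 2).
- We construct divergent runs, so no theorem can cover every start (Proposition 1).

## 2 Memoryless adaptive backtracking

### 2.1 Criterion and search procedure

As in the AGD experiments of Cavalcanti et al., the Armijo constant is $1/2$. At a point $x$ with gradient $g\neq0$, let

$$
v(\alpha)=\frac{F(x)-F(x-\alpha g)}{\alpha\|g\|^2/2}.
$$

The search starts from a fixed $\bar\alpha$ and accepts once $v(\alpha)\ge1$. After a rejection, regular backtracking multiplies $\alpha$ by $\rho$. Adaptive backtracking multiplies it by $\max\{\epsilon,\rho/(2-v(\alpha))\}$, where $0\le\epsilon<\rho<1$. A run stops if $g=0$. It starts *at rest* if $x_0=y_0$.

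### 2.2 Related work

Lessard, Recht and Packard (2016, Proposition 1) give the optimal constant tuning of AGD on quadratics. It is (1) with

$$
\alpha^*=\frac4{3L+m},\qquad s:=\sqrt{m\alpha^*}=\frac2{\sqrt{3Q+1}},
$$

and its rate is $1-s$.

Without momentum, the asymptotics of line search go back to Akaike (1959). Relaxed Cauchy steps and their chaotic behavior were studied by Raydan and Svaiter (2002) and by van den Doel and Ascher (2012). The closest results to ours are the rules of Dai and Yang (2006) and Wang et al. (2026), whose step-sizes converge to the optimal value $2/(L+m)$ for gradient descent. We know of no earlier such result for a line search inside AGD. Guarantees that allow increasing step-sizes, such as those of Scheinberg, Goldfarb and Bai (2014), modify the momentum and do not cover (1).

Treating step-size control at a stability boundary as a fixed point is an idea of Hall (1985) for Runge–Kutta methods. It is related to the edge of stability of Cohen et al. (2021). Our null-set argument follows the pattern of Lee et al. (2016).

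### 2.3 Case study: quadratics

Let $F(x)=\frac12x^\top Ax$, where $n\ge2$ and $A$ is diagonal with entries $m=\lambda_1<\dots<\lambda_n=L$. For starts at rest, repeated eigenvalues reduce to this case. Superscripts denote coordinates.

With $\mu=g^\top Ag/\|g\|^2$, we have $v(\alpha)=2-\alpha\mu$. The criterion is therefore $\alpha\mu\le1$, and a rejected $\alpha$ is replaced by $\max\{\epsilon\alpha,\rho/\mu\}$. The search returns either $\rho/\mu$ or a *grid value* $\bar\alpha\epsilon^j$, $j\ge0$, and never less than $\min\{\bar\alpha,\rho/\mu\}$.

We call the search *unclipped* if $\bar\alpha>1/m$ and $\epsilon=0$. It then always returns $\rho/\mu$.

**Assumption 1.**

1. $\alpha^*<\rho\min\{\bar\alpha,1/m\}$, and no grid value lies in $[\alpha^*,\alpha^*/\rho]$.
2. Neither $\rho/m$ nor any grid value equals any of the numbers $1/\lambda_i$ or $4/(3\lambda_i+m)$.

The first part makes the search return $\rho/\mu$ when $\mu$ is near $\rho/\alpha^*$. For the published values $\rho=0.9$ and $\epsilon=0.01$, its grid condition excludes about 2.3% of the values of $\bar\alpha$ on a logarithmic scale. The second part excludes exact coincidences.

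## 3 Motivation and theoretical results

We first explain informally where $2/3$ comes from. Take $n=2$ and let $Q\to\infty$. Then $\beta_k\to1$, and the first gradient coordinate is frozen, say at $1$. Let $(-1)^ku_k$ and $(-1)^kw_k$ be the second coordinates of $\nabla F(x_k)$ and $\nabla F(y_k)$. They evolve by

$$
\Phi(u,w)=\bigl(2\phi(u)+w,\ \phi(u)\bigr),\qquad \phi(u)=\frac\rho u-(1-\rho)u .
$$

The fixed points are $\pm z^*$, where $z^*=(u^*,u^*/3)$ and $(u^*)^2=3\rho/(4-3\rho)$. The step-size there is $4/(3L)$. The characteristic polynomial of $D\Phi(z^*)$ is

$$
\zeta^2+2\ell\zeta+\ell,\qquad \ell=-\phi'(u^*)=\tfrac73-2\rho . \tag{2}
$$

For $\rho\le1$, its roots lie inside the unit circle exactly when $\rho>2/3$. Lowering $\rho$ leaves the equilibrium step-size unchanged but raises the feedback gain $\ell$, so the search overcorrects.

All proofs are in Appendix A.

### 3.1 The scope of a guarantee

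**Proposition 1.** Let the search be unclipped, and let $\arccos(\sqrt{1-\rho})/\pi$ be irrational. For $n=2$ and all sufficiently large $Q$, there are a nonzero start at rest and an integer $N$ such that $|x^1_{jN}|\ge2^j|x^1_0|>0$ for all $j$.

By Niven's theorem, the hypothesis holds for every rational $\rho\notin\{\frac14,\frac12,\frac34\}$, including $0.9$. Positive results must therefore exclude some starts.

### 3.2 Theoretical results

**The limit and the threshold.** Set

$$
\eta=\frac{1-\rho}{Q-1},\qquad p=\frac{3\rho}4-\eta,\qquad K=\frac{8p(1-p)}{3\rho}.
$$

Assumption 1 gives $0<p<1$. "Almost every" refers to Lebesgue measure on pairs $(x_0,y_0)\in\mathbb R^{2n}$.

**Theorem 1.** Under Assumption 1, memoryless adaptive backtracking has the following properties.

- **(a)** For almost every initial pair, either $\alpha_k\to\alpha^*$ or $\alpha_k$ has no limit.
- **(b)** If $K<1$, then $\alpha_k\to\alpha^*$ and $\|x_k\|^{1/k}\to1-s$ on a nonempty open set of initial pairs. This also holds for any $F$ that is $C^3$ near its minimizer $0$ and has Hessian $A$ there.
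- **(c)** If $K>1$, then for almost every initial pair, $\alpha_k$ has no limit.

If $\rho\ge2/3$, then always $K<1$. If $\rho<2/3$, then $K-1$ has the sign of $Q-Q^*$, where

$$
Q^*=1+\frac{2(1-\rho)}{\chi(1-\chi)},\qquad \chi=\sqrt{1-3\rho/2}.
$$

For example, $Q^*=5$ when $\rho=1/2$, so the instability does not require severe ill-conditioning.

**Proposition 2.** Suppose $\alpha^*<\min\{\bar\alpha,\rho/m\}$ and no $\bar\alpha\rho^j$ equals $\alpha^*$ or any $1/\lambda_i$. For almost every initial pair, the step-sizes of memoryless *regular* backtracking have no limit.

**Starts at rest.** The open set in Theorem 1 could in principle shrink as $n$ or $Q$ grows. For spectra with one outlier, we obtain a uniform set of starts at rest. For $\rho>2/3$, define

$$
\mathcal B_\rho=\{t>0:\ \Phi^k(t,t)\text{ is defined for all }k\text{ and tends to }z^*\text{ or }-z^*\}.
$$

This set is open by (2).

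**Theorem 2.** Let the search be unclipped, with $\rho\in(2/3,1)$. Fix a compact set $\mathcal K\subset\mathcal B_\rho$ and $T\ge1$. There are $\delta,C>0$ and $q<1$, depending only on $\rho,\mathcal K,T$, with the following property. Suppose $\lambda_{n-1}\le\delta\sqrt{mL}$, $x_0=y_0$, and $\nabla F(x_0)=(g',g^n)\in\mathbb R^{n-1}\times\mathbb R$ satisfies

$$
|g^n|/\|g'\|\in\mathcal K,\qquad \|g'\|\le T|g^1| .
$$

Then, for all $k$,

$$
\Bigl|\frac{\alpha_k}{\alpha^*}-1\Bigr|\le C\Bigl(q^k+\frac{Q^{1/4}}{k+\sqrt Q}\Bigr),\qquad 
\frac{\|\nabla F(x_k)\|}{\|\nabla F(x_0)\|}\le C\Bigl(1+\frac k{\sqrt Q}\Bigr)^2(1-s)^k .
$$

Thus $O(\log Q)$ iterations bring the step-size within relative error $O(Q^{-1/4})$ of the optimum.

**Proposition 3.** We have $1\in\mathcal B_{0.9}$. Every compact subset of $(0,\infty)$ lies in $\mathcal B_\rho$ for all $\rho$ sufficiently close to $1$.

**Corollary 1.** Let the search be unclipped.

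1. For $\rho=0.9$, all large $Q$ and arbitrary intermediate eigenvalues, $\alpha_k\to\alpha^*$ on a nonempty open set of starts at rest.
2. Fix $n$ and start at rest with a standard Gaussian gradient. The probability that $\alpha_k\to\alpha^*$ is arbitrarily close to $1$ if first $\rho$ is close enough to $1$ and then $\lambda_{n-1}/\sqrt{mL}$ is small enough.

## 4 Future work: extensions and limitations

**Extensions.** We do not know whether $\mathcal B_\rho$ is nonempty for every $\rho>2/3$, or whether divergence can occur on a set of positive measure. The boundary case $K=1$ is also open.

**Limitations.** The parameter $m$ in (1) must equal the smallest Hessian eigenvalue. Parts (a) and (c) of Theorem 1 concern almost every pair, so they do not decide what happens exactly at rest. Part (c) concerns the step-sizes and does not assert that the iterates diverge. The threshold $2/3$ is consistent with the reported $0.7$, but we have not rerun the logistic regression experiments.

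## A Examples, theorems and proofs

### A.1 A normal form

We divide every mode by the slowest one. When $x_k^1y_k^1\ne0$, define

$$
X_k^i=\frac{\lambda_ix_k^i}{mx_k^1},\quad Y_k^i=\frac{\lambda_iy_k^i}{my_k^1},\quad \sigma_k=\frac{y_k^1}{x_k^1}-1,\quad \theta_i=\frac{\lambda_i-m}{L-m},\quad h_k=\frac{\alpha_k(L-m)}{1-m\alpha_k}.
$$

Then $s_k^2=h_k/(h_k+Q-1)$, and $\alpha_k=\alpha^*$ means $h_k=4/3$.

**Lemma 1.** With $b_k=(1+\sigma_k)/(1+2s_k-\sigma_k)$,

$$
x^1_{k+1}=\beta_k(1+2s_k-\sigma_k)x_k^1,\qquad \sigma_{k+1}=\sigma_k+\frac{(s_k-\sigma_k)^2}{1+2s_k-\sigma_k}, \tag{3}
$$

$$
Y^i_{k+1}=(1-h_k\theta_i)X_k^i,\qquad X^i_{k+1}=Y^i_{k+1}+b_k(Y^i_{k+1}-Y_k^i). \tag{4}
$$

If $\alpha_k=\rho/\mu_k$, then

$$
h_k=\frac\rho{\nu_k+\eta},\qquad \nu_k=\frac{\sum_{i\ge2}\theta_i(X_k^i)^2}{1+\sum_{i\ge2}(X_k^i)^2}. \tag{5}
$$

*Proof.* Substituting $y^1_{k+1}=(1-s_k^2)x_k^1$ into (1) gives (3). For (4), divide coordinate $i$ of (1) by coordinate $1$ and use $b_k=\beta_ky_k^1/x^1_{k+1}$. Finally, $\mu_k=m+(L-m)\nu_k$ gives (5). ∎

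We repeatedly use the following facts about the roots of

$$
\zeta^2-2a\zeta+a,\qquad a=1-h\theta_i. \tag{6}
$$

- If $h\theta_i=0$, then $1$ is a double root.
- If $0<h\theta_i<4/3$, both roots lie inside the unit circle.
- If $h\theta_i\ge4/3$, one root lies in $(0,1/2)$. The other is $-R_i$, where $R_i=|a|+\sqrt{a^2+|a|}\ge1$, with equality only at $h\theta_i=4/3$.

Put $(u_k,w_k)=(-1)^k(X_k^n,Y_k^n)$, so that

$$
w_{k+1}=(h_k-1)u_k,\qquad u_{k+1}=(1+b_k)w_{k+1}+b_kw_k. \tag{7}
$$

In these variables, the system (3)–(5) has the *tuned fixed point*

$$
\sigma=s,\qquad u=3w=\sqrt{p/(1-p)},\qquad X^i=Y^i=0\quad(1<i<n).
$$

There $h=4/3$ and $b=1$. Its mirror image under $(u,w)\mapsto(-u,-w)$ behaves identically.

**Lemma 2.** The Jacobian at the tuned fixed point is block triangular, and its $\sigma$-block is $1$. If $K<1$, all other blocks have spectral radius below $1$. If $K>1$, some eigenvalue has modulus above $1$.

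*Proof.* The increment of $\sigma$ in (3) is of second order. Each intermediate mode decouples and has polynomial (6) with $0<h\theta_i<4/3$.

For the top block, let $\hat u,\hat w$ be relative perturbations. To first order, (5) gives $\Delta h/h=-K\hat u$. Also $2\Delta s/s=(1-s^2)\Delta h/h$, so $\Delta b=-2\Delta s/(1+s)=s(1-s)K\hat u$. Hence (7) linearizes to

$$
\hat w^+=(1-4K)\hat u,\qquad \hat u^+=\tfrac23\bigl(1-4K+s(1-s)K\bigr)\hat u+\tfrac13\hat w .
$$

The determinant is $(4K-1)/3$, which exceeds $1$ if $K>1$. If $K<1$, it lies in $(-1,1)$, and

$$
1-\mathrm{tr}+\det=4K-\tfrac23s(1-s)K>0,\qquad 1+\mathrm{tr}+\det=\tfrac43(1-K)+\tfrac23s(1-s)K>0 .
$$

These are the stability conditions for a real $2\times2$ matrix. ∎

The last assertions of Theorem 1 follow from $8p(1-p)=2-2(1-2p)^2$. For $\rho>2/3$ this gives $K<1$ at once. For $\rho\le2/3$ we have $1-2p=\chi^2+2\eta>0$, so $K-1$ has the sign of $\chi-\chi^2-2\eta$.

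### A.2 Convergence of the step-sizes

*Proof of Theorem 1(b).* Let $d_k=s-\sigma_k$, and let $\xi_k$ be the deviation of the remaining variables from the tuned fixed point. By Lemma 2, there are a norm and $q<1$ such that, near that point,

$$
\|\xi_{k+1}\|\le q\|\xi_k\|+C|d_k|,\qquad |s_k-s|\le C\|\xi_k\|. \tag{8}
$$

Let $M=2C/(1-q)$ and $\mathcal P=\{0<d<\delta,\ \|\xi\|<Md\}$. On $\mathcal P$, (3) gives $d_k\ge d_{k+1}\ge(1-O(\delta))d_k$, and (8) gives $\|\xi_{k+1}\|<\frac{1+q}2Md_k$. So the open set $\mathcal P$ is invariant for small $\delta$.

Along an orbit in $\mathcal P$, $\sigma_k$ is monotone and bounded. By (3), $s_k-\sigma_k\to0$. Thus $b_k\to1$ and $h_k$ has a limit $h$. By (7),

$$
w_{k+1}=(h-1)(2w_k+w_{k-1})+o(1).
$$

Since $w_k$ stays between positive constants, taking upper and lower limits forces $3(h-1)=1$. Hence $\alpha_k\to\alpha^*$ and $x^1_{k+1}/x_k^1\to1-s$. The rate follows because the $X_k^i$ are bounded.

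For a $C^3$ objective, every test and adjustment uses $\mu+O(\|x\|)$ in place of $\mu$. By Assumption 1, the returned step near the fixed point is $\rho/\mu+O(\|x\|)$. The normalized recursions therefore hold up to errors $O(|x_k^1|)$, while $|x^1_{k+1}|\le(1-s/2)|x_k^1|$. Add to $\mathcal P$ the conditions $0<|x^1|<d^2$ and $d+C'|x^1|<\delta$, with $C'$ large. Then $d+C'|x^1|$ is nonincreasing and $d_{k+1}/d_k=1+O(\delta)$, so this set is again invariant. The errors are summable, and the same conclusion follows. ∎

### A.3 Excluding other limits

**Lemma 3.** Under Assumption 1, the preimage of a null set under one AGD iteration is null.

*Proof.* On the connected set $\{x\ne0\}$, the iteration agrees piecewise with finitely many analytic maps. Each has Jacobian determinant $\pm\beta^n\det D_x(x-\alpha(x)Ax)$, with $\beta>0$. For a grid value this is nonzero by assumption. For $\alpha=\rho/\mu$, the derivative at an eigenvector of $L$ is the invertible matrix $I-\rho A/L$. Thus each map is a local diffeomorphism outside a null set. ∎

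**Lemma 4.** If a $C^1$ map has a fixed point with an eigenvalue of modulus above $1$, the points whose orbits stay in a sufficiently small closed ball around it form a null set.

*Proof.* Split the space into the unstable subspace $E^u$ and its invariant complement. In suitable norms, the derivative expands the first by at least $1+3\gamma$ and the second by at most $1+\gamma$, for some $\gamma>0$. On a small ball, the nonlinear part is $\gamma$-Lipschitz in the maximum norm. If two trapped orbits initially differ by a nonzero vector of $E^u$, the unstable part of their difference stays dominant and grows by a factor of at least $1+2\gamma$ per step. This is impossible. So the trapped set, which is closed, meets each translate of $E^u$ at most once. Apply Fubini's theorem. ∎

We also use Poincaré's theorem (Elaydi, 2005, Chapter 8). Suppose the coefficients of a scalar linear recurrence converge and the limiting characteristic roots have distinct moduli. Then each solution either vanishes eventually or has successive ratios converging to a root.

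*Proof of Theorem 1(a) and (c).* By Lemma 3, we may assume that no coordinate of any $x_k$ or $y_k$ vanishes. Suppose $\alpha_k\to\alpha$. Then $s_k\to\hat s\in(0,1)$ and $h_k\to h$.

Each $y_k^i$ satisfies a second-order recurrence whose limiting roots are $1-\hat s$ times those of (6). For $i=1$, the transfer matrices are invertible and their limit has the single eigenvalue $1-\hat s$. Applying the spectral radius bound to these matrices and to their inverses gives

$$
\|(x_k^1,y_k^1)\|^{1/k}\to1-\hat s. \tag{9}
$$

Call a mode $i\ge2$ *negligible* if $\limsup\|(x_k^i,y_k^i)\|^{1/k}<1-\hat s$. By Poincaré's theorem, every other mode $i\ge2$ has $h\theta_i\ge4/3$ and $x^i_{k+1}/x_k^i\to-(1-\hat s)R_i$.

*Case 1: some mode is not negligible.* Let $j$ be the largest such mode. Since $h\theta_j>1$, we have $\alpha\lambda_j>1$. If $R_j>1$, this mode dominates and $\mu_k\to\lambda_j$, contradicting $\alpha_k\mu_k\le1$. Hence $R_j=1$, $\alpha=4/(3\lambda_j+m)$, and all modes other than $1$ and $j$ are negligible.

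By Assumption 1, eventually $\alpha_k=\rho/\mu_k$, and $\mu_k\to\rho/\alpha\in(m,\lambda_j)$. So $|X_k^j|$ has a finite positive limit determined by $j$. It follows that $|x^1_{k+1}/x_k^1|\to1-\hat s$. By (3), the only possible limit points of $\sigma_k$ are $\hat s$ and $2+3\hat s$. The latter would produce the further limit point $-2-\hat s$, so $\sigma_k\to\hat s$. After multiplying mode $j$ by $(-1)^k$, the normalized state converges to a fixed point. If $j=n$, this is the tuned fixed point or its mirror image. Otherwise $\alpha>\alpha^*$.

*Case 2: all modes $i\ge2$ are negligible.* By (9) and $y_k^1=(1-s_{k-1}^2)x^1_{k-1}$, we have $\mu_k\to m$ along a subsequence. On a right neighborhood of $m$, the returned step is given by a single formula, either $\rho/\mu$ or a constant. Thus $\alpha$ is its value at $m$, and $\alpha\ge\min\{\bar\alpha,\rho/m\}>\alpha^*$. By (9), there is also $q<1$ such that $|s_k-\hat s|\le q^k$ for all large $k$ with $|\sigma_k|\le1$.

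We claim that $\sigma_k\to\hat s$. In the coordinate $\tau=(1+\hat s)/(\hat s-\sigma)$, the Möbius maps in (3) converge to $\tau\mapsto\tau+1$. If the claim fails, $\tau_k$ has a finite limit point, and hence arbitrarily large finite limit points. So for some large $k$,

$$
q^k\le\hat s-\sigma_k\le(1-q)/4 .
$$

By (3), these inequalities persist. Then $\sigma_k$ is monotone and bounded, so $s_k-\sigma_k\to0$, a contradiction. The normalized state therefore converges to $(\sigma,X,Y)=(\hat s,0,0)$.

*Conclusion.* In both cases the orbit eventually follows one analytic map and converges to one of finitely many fixed points. If $\alpha\ne\alpha^*$, then $h>4/3$ and the top mode vanishes at that point. Its Jacobian thus has the eigenvalue $-R_n<-1$, and Lemmas 3 and 4 give (a). If $K>1$, they also apply to the tuned fixed point by Lemma 2, which gives (c). ∎

*Proof of Proposition 2.* The search returns finitely many values, so a convergent step sequence is eventually equal to some $\alpha\ne\alpha^*$. There are countably many such sequences, and each acts by invertible linear maps. Outside a null set, every mode therefore evolves at the rate of its dominant root. If $\alpha>\alpha^*$, then $\mu_k\to L$ by (6), and the criterion fails because $\alpha L>1$. If $\alpha<\alpha^*$, then $\mu_k\to m$, so eventually $\alpha_k\ge\min\{\bar\alpha,\rho/\mu_k\}>\alpha^*$. Both are contradictions. ∎

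### A.4 Starts at rest

*Proof of Theorem 2.* Sums over $i$ below run over $1<i<n$. Define

$$
\omega_i^2=\tfrac43\theta_i,\qquad Z^i=(X^i-Y^i)/\omega_i,\qquad E^i=(Y^i)^2+(Z^i)^2,
$$

$$
G_k=1+\sum_i(X_k^i)^2,\qquad J_k=\sum_i\omega_iE_k^i,\qquad z_k=(u_k,w_k)/\sqrt{G_k}.
$$

Also put $d_k=s-\sigma_k$ and $a_k=|h_k-4/3|$. Since $Q^{-1/2}\le s\le2Q^{-1/2}$ and $\theta_i\le\lambda_i/L$, the hypotheses give

$$
\max\{\omega_i,s\}\le\sqrt{2\delta s}\le2\delta,\qquad \sum_iE_0^i\le T^2. \tag{10}
$$

Dropping indices, (4) reads

$$
Y^+=(1-\tfrac34h\omega^2)X,\qquad Z^+=b(Z-\tfrac34h\omega X),\qquad X=Y+\omega Z. \tag{11}
$$

We have $\sum_i\theta_i(X_k^i)^2\le CJ_k$, and for bounded $h_k,b_k$ also $|G_{k+1}-G_k|\le CJ_k$. Hence, uniformly for $z_k$ in a compact subset of $\{u\ne0\}$,

$$
z_{k+1}=\Phi_\eta(z_k)+O(J_k+|1-b_k|). \tag{12}
$$

Here $\Phi_\eta$ is (7) with $b=1$ and $h=\rho/(u^2/(1+u^2)+\eta)$. It converges to $\Phi$ in $C^1$ on such sets as $\eta\to0$. By (2), for small $\delta$ it contracts by a factor $q<1$ on a ball of fixed radius around its fixed point $z_\eta$, in a fixed norm. In this ball,

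$$
a_k\le C(\|z_k-z_\eta\|+J_k). \tag{13}
$$

We choose small constants $\gamma$, $e$ and $\delta\le\gamma$, in that order.

*Step 1: the transient.* By symmetry, assume $z_0=(t,t)$ with $t\in\mathcal K$. By compactness, there is $N$ such that $\Phi^N(t,t)$ is within $e/2$ of $\pm z^*$ for all $t\in\mathcal K$, and these orbits stay away from $u=0$. Induction over the first $N$ steps, using (3), (11) and (12), gives

$$
h_k=O(1),\quad s_k=O(s),\quad \sigma_k=O(s^2),\quad E_k^i\le(1+O(\delta))E_0^i,\quad z_k=\Phi^k(t,t)+O(\delta).
$$

Restart the clock at $N$, reflecting the top mode if necessary. For small $\delta$ we now have

$$
\|z_0-z_\eta\|\le e,\qquad s/2\le d_0\le s,\qquad \sum_iE_0^i\le2T^2 .
$$

In Steps 2–4, constants do not depend on $\gamma,e,\delta$. We prove by induction that $z_j$ stays in the ball and

$$
a_j\le\gamma\bigl(q^j+d_j/\sqrt s\bigr). \tag{14}
$$

The case $j=0$ follows from (10) and (13). Assume both claims for $j\le k$.

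*Step 2: the slowest mode.* If $d_j\ge q^js/2$, then (14) gives $|s_j-s|\le Csa_j\le C\gamma d_j$. By (3),

$$
d_{j+1}=d_j-(1+O(\gamma))d_j^2,\qquad 1-b_j=(2+O(\gamma))d_j. \tag{15}
$$

In particular $d_{j+1}\ge\frac{1+q}2d_j$. So the premise persists and (15) holds for all $j\le k$. It follows that $d_j\asymp1/(j+1/s)$ and $\sum_{j\le k}d_j^2\le2s$.

*Step 3: the intermediate modes.* We claim that each mode satisfies

$$
E_j\le CE_0\min\Bigl\{1,\frac{d_j}{\min\{\omega,s\}}\Bigr\},\qquad j\le k+1. \tag{16}
$$

When $h=4/3$ and $b=1$, expanding (11) gives

$$
E^+=E-\omega^2Z^2-\omega^2(1-\omega^2)X^2\le E .
$$

The actual value of $h_j$ changes the update matrix by $O(\omega a_j)$, and $b_j<1$ multiplies $Z^+$. Since $\omega a_j\le\gamma(q^j+d_j)$, we obtain

$$
E_{j+1}\le(1+C\omega a_j)E_j,\qquad E_{j+1}\le E_j-4d_jZ_j^2+C\gamma(q^j+d_j)E_j. \tag{17}
$$

Let $l$ be the first index with $d_l\le\omega/8$, or $l=k+1$ if there is none before. Then

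$$
\sum_{j<l}\omega a_j\le\frac\gamma{1-q}+\frac{8\gamma}{\sqrt s}\sum_{j<l}d_j^2\le C .
$$

So $E_j\le CE_0$ for $j\le l$. Since $d_l\ge\min\{\omega/16,s/2\}$, this proves (16) up to $l$.

For $j\ge l$, put $W_j=E_j+2(d_j/\omega)Y_jZ_j$, so that $\frac78E_j\le W_j\le\frac98E_j$. Equations (11) and (15) give

$$
Y_{j+1}Z_{j+1}=Y_jZ_j+\omega(Z_j^2-Y_j^2)-2d_jY_jZ_j+O(\gamma\omega)E_j .
$$

Combining this with (15) and (17), and using $6(d_j^2/\omega)|Y_jZ_j|\le\frac38d_jE_j$, we get

$$
\begin{aligned}
W_{j+1}&\le W_j-2d_jE_j-6(d_j^2/\omega)Y_jZ_j+C\gamma(q^j+d_j)E_j\\
&\le\bigl(1-\tfrac43d_j+C\gamma q^j\bigr)W_j .
\end{aligned}
$$

Since $d_{j+1}/d_j\ge1-\frac43d_j$, it follows that $W_j/d_j\le CW_l/d_l$. This proves (16).

*Step 4: closing the induction.* By (10), (15) and (16), both $J_j$ for $j\le k+1$ and $|1-b_j|$ for $j\le k$ are at most $C\sqrt{\delta/s}\,d_j$. Iterating (12) and using $d_{j+1}\ge\frac{1+q}2d_j$ gives

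$$
\|z_{k+1}-z_\eta\|\le eq^{k+1}+C\sqrt{\delta/s}\,d_{k+1}.
$$

For small $e$ and $\delta$, the point $z_{k+1}$ stays in the ball, and (13) gives (14) at $k+1$.

The step-size bound follows from (14) and $|\alpha_k/\alpha^*-1|\le Ca_k$. By (3) and Step 2,

$$
0<x^1_{k+1}/x_k^1\le(1-s)(1+\tfrac32d_k)\le(1-s)(d_k/d_{k+1})^2 .
$$

Moreover, $\|\nabla F(x_k)\|^2=(mx_k^1)^2(G_k+u_k^2)$, and the last factor is bounded. Telescoping gives the gradient bound. Restoring the first $N$ steps only changes $C$. ∎

*Proof of Proposition 3.* Let $\rho=0.9$, so that $\ell=8/15$ and $u^*=\sqrt{27/13}$. Write $(u,w)=z^*+(x,y)$ and use the norm

$$
|(x,y)|_*^2=(y-\ell x)^2+\ell(1-\ell)x^2 .
$$

The deviation evolves exactly by

$$
(x,y)\mapsto-(2\ell x-y,\ \ell x)+\frac{13x^2}{30u}\,(2,1).
$$

The linear part multiplies the norm by $\sqrt\ell<0.731$, and $|(2,1)|_*=1$. Also $|x|\le2.005\,|(x,y)|_*$. If $|(x,y)|_*\le0.15$, then $u\ge1.14$ and $13|x|/(30u)\le0.115$, so the norm contracts by a factor below $0.97$.

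The first five iterates of $(1,1)$ are rational. To four decimals, they are

$$
(2.6,\,0.8),\ (0.9723,\,0.0862),\ (1.7430,\,0.8284),\ (1.5125,\,0.3421),\ (1.2296,\,0.4438).
$$

The last deviation has norm below $0.131$. Hence $1\in\mathcal B_{0.9}$.

Now let $\rho=1$ and $t>0$. For $k\ge1$, the positive numbers $r_k=u_k/\sqrt3$ satisfy

$$
r_{k+1}=\frac2{3r_k}+\frac1{3r_{k-1}} .
$$

Thus $\max\{|\log r_k|,|\log r_{k-1}|\}$ is nonincreasing, with some limit $H$. Take a two-sided limit of shifts of the sequence with $|\log r_0|=H$. All its terms satisfy $|\log r_j|\le H$. Equality in the recurrence forces $r_{-1}=r_{-2}=1/r_0$, and then also $r_{-2}=1/r_{-1}$. So $H=0$, and every such orbit converges to $z^*$.

By (2), a ball of fixed radius around $z^*$ is attracted to it for all $\rho$ near $1$. Compactness and continuity in $(t,\rho)$ finish the proof. ∎

*Proof of Corollary 1.* For part 1, apply Theorem 2 with $\mathcal K=\{1\}$ in the invariant plane of modes $1$ and $n$. Up to reflection, the orbit satisfies $\xi_k\to0$, $0<d_k\to0$ and $d_{k+1}/d_k\to1$. By (8), $\limsup\|\xi_k\|/d_k\le M/2$. The orbit therefore enters the open set $\mathcal P$, and so do the orbits of all nearby starts in $\mathbb R^n$.

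For part 2, choose $T$ so that the gradient conditions of Theorem 2 with $\mathcal K=[1/T,T]$ hold with the desired probability. Then apply Proposition 3. ∎

### A.5 A divergent example

*Proof of Proposition 1.* Let $U$ and $V$ be $\sqrt Q$ times the second coordinates of $x$ and $y$. Then

$$
m\alpha=\rho\,\frac{(x^1)^2+QU^2}{(x^1)^2+Q^2U^2}. \tag{18}
$$

Fix a small $\delta\le\rho/10$. Let $\mathcal S$ be the set of states that are nonzero multiples of

$$
(x^1,y^1,U,V)=(1,\ 1+\sigma,\ \tau/Q,\ \zeta),\qquad \tau\in[1,2],\quad|\sigma|,|\zeta|\le\delta .
$$

A *crossing* is a path in $\mathcal S$ joining $\tau=1$ to $\tau=2$. We show that every crossing has a subpath that $N$ iterations map to a crossing, while at least doubling $|x^1|$. By homogeneity, we may take $x_0^1=1$.

First let $Q\to\infty$. By (18), the first step has $s_0^2=\rho/(1+\tau^2)$, and

$$
V_1=-s_0^2\tau,\qquad U_1=(1+\beta_0)V_1-\beta_0\zeta,\qquad x_1^1-y_1^1=-\beta_0(s_0^2+\sigma).
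$$

As long as $U_j\ne0$ in this limit, the later steps have $L\alpha_j=\rho$, $m\alpha_j=0$ and $\beta_j=1$. Therefore

$$
x_j^1=1-s_0^2-j\beta_0(s_0^2+\sigma),\qquad (U_{j+1},V_{j+1})=\bigl(2(1-\rho)U_j-V_j,\ (1-\rho)U_j\bigr).
$$

The velocity $\beta_0(s_0^2+\sigma)$ is bounded below by a positive constant. The linear map has eigenvalues $\sqrt{1-\rho}\,e^{\pm i\psi}$, where $\cos\psi=\sqrt{1-\rho}$. So, for all large $N$, these formulas give

$$
|x_N^1|\ge3,\qquad |y_N^1/x_N^1-1|\le\delta/2,\qquad |V_N/x_N^1|\le\delta/2 .
$$

Since $\beta_0$ is strictly increasing in $\tau$, for small $\delta$ the limiting slope $U_1/V_1$ sweeps a fixed interval $I$ along every crossing. Because $\psi/\pi$ is irrational, there are arbitrarily large $N$ for which some slope interior to $I$ gives $U_N=0$. That slope gives $U_j\ne0$ for $1\le j<N$. Fix such an $N$ and a small closed interval $I'\subset I$ around this slope. On $I'$, the values $U_1,\dots,U_{N-1}$ stay away from zero, and $U_N$ has opposite signs at the endpoints.

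Every crossing has a subpath whose limiting slope stays in $I'$ and joins its endpoints. The convergence as $Q\to\infty$ is uniform on the compact set of triples $(\tau,\sigma,\zeta)$ with slope in $I'$. Hence, for large $Q$, the true $N$-th iterates along this subpath satisfy $|x_N^1|\ge2$ and the bounds on $\sigma$ and $\zeta$ that define $\mathcal S$. The new coordinate $\tau=QU_N/x_N^1$ is negative at one end and exceeds $2$ at the other. A further subpath therefore maps to a crossing.

For large $Q$, the rest states $\sigma=0$, $\zeta=\tau/Q$ form a crossing. Repeating the construction gives nested nonempty compact intervals of such starts. Any point of their intersection satisfies $|x^1_{jN}|\ge2^j|x_0^1|$ for all $j$. ∎
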